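# Soft Clustering with Bregman Divergences: Jeffreys Prior and Sphere Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman soft clustering fits a mixture of $k$ members of an exponential family by maximum likelihood. It turns into hard Bregman clustering when the inverse temperature $\beta$ tends to infinity. We analyze it in every dimension $d$ when $k$ and $\beta$ are both large. For $k\ll\beta^{d/2}$ the known laws of hard clustering persist. For $\beta^{d/2}\ll k\ll\beta^{d}$ and an analytic mixing density, we find the exact exponential rate of the error. We prove that the centers then follow Jeffreys prior on the support, regardless of the density. In dimensions 1, 8 and 24 we compute the constant in the rate and show that optimal centers converge locally to $\mathbb Z$, the $E_8$ lattice and the Leech lattice.

## 1 Introduction

A clustering method summarizes a distribution by a finite list of centers. Hard methods, such as $k$-means, send each point to its nearest center. Soft methods fit a mixture model and share each point among the centers. Banerjee et al. [2] showed that both can be based on a Bregman divergence. In this framework, soft clustering includes the fitting of Gaussian, Poisson, multinomial and exponential mixtures.

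Two basic questions arise when the number of centers is large: how small is the optimal error, and where do the centers go? For $k$-means the answers are classical [12]. Liu and Belkin [13] extended them to hard Bregman clustering, and Boutoille and Pagès [4] recently gave a complete proof of the error formula. A third question concerns the local arrangement of the centers. It is the subject of Gersho's conjecture [10], which to our knowledge remains open in every dimension $d\ge3$; see [1, 3].

Liu and Belkin name soft clustering as a direction for further analysis. The closest existing results concern approximation by finite Gaussian mixtures [11, 14, 15, 21]. They determine at best the order of magnitude of the exponent of the error, and they do not locate the optimal centers.

In this paper we answer the first two questions for soft clustering, for every regular exponential family in every dimension. We answer the third in dimensions 1, 8 and 24. Let $P$ be the mixing density, let $\phi$ generate the divergence, and let $J$ be the Fisher volume of the support of $P$. There are two phases:

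| Number of centers | Optimal error | Density of centers |
|---|---|---|
| $1\ll k\ll\beta^{d/2}$ | $\sim\beta\times$ hard clustering error | $\propto P^{d/(d+2)}(\det\nabla^2\phi)^{1/(d+2)}$ |
| $\beta^{d/2}\ll k\ll\beta^d$ | $\exp\big(-(4\pi^2\Gamma_d+o(1))(k/J)^{2/d}/\beta\big)$ | $\propto(\det\nabla^2\phi)^{1/2}$ |

The second line is our main result. The constant $\Gamma_d$ depends only on $d$, and $\Gamma_1=1$, $\Gamma_8=2$, $\Gamma_{24}=4$. No lattice structure or equality of weights is assumed.

## 2 Preliminaries and Existing Work

### 2.1 Hard Bregman clustering and its asymptotics

Let $\phi$ be smooth, with positive definite Hessian, on an open convex set $\Omega\subseteq\mathbb R^d$. Its Bregman divergence is
$$D_\phi(x,a)=\phi(x)-\phi(a)-\nabla\phi(a)\cdot(x-a).$$
Let $\mathcal P$ be a distribution with density $P$ and compact support in $\Omega$. Write $D_\phi(x,\alpha)=\min_{a\in\alpha}D_\phi(x,a)$. The hard quantization error is $V_k=\inf_{|\alpha|\le k}\int D_\phi(x,\alpha)\,d\mathcal P$.

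**Error.** By [13, Theorem 1] and [4, Theorem 4.1],
$$V_k\sim \tfrac12Q_2([0,1]^d)\,\big\|(\det\nabla^2\phi)^{1/d}P\big\|_{d/(d+2)}\,k^{-2/d},\tag{1}$$
where $Q_2([0,1]^d)$ is the Euclidean quantization constant.

**Centers.** By [13, Theorem 2], if sets of $k$ centers have loss $(1+o(1))V_k$, their empirical measures converge weakly to the probability density proportional to
$$P^{d/(d+2)}(\det\nabla^2\phi)^{1/(d+2)}.\tag{2}$$

### 2.2 Exponential families and soft clustering

Let $\nu$ be a probability measure on $\mathbb R^d$ that is not carried by an affine hyperplane. Put $\psi(\theta)=\log\int e^{\theta\cdot x}d\nu$. We assume that the family is regular, meaning that $\Theta=\{\psi<\infty\}$ is open.

From now on $\phi$ is the Legendre transform of $\psi$, and $\Omega=\nabla\psi(\Theta)$. We identify a mean $a\in\Omega$ with its natural parameter $\theta=\nabla\phi(a)$. The Fisher information is $I(\theta)=\nabla^2\psi(\theta)=\nabla^2\phi(a)^{-1}$.

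Let $\nu_\beta$ be the law of the average of $\beta\in\mathbb N$ independent samples from $\nu$. Under the parameter $\theta$, this average has $\nu_\beta$-density $q_\theta(x)=e^{\beta(\theta\cdot x-\psi(\theta))}$. For $x\in\Omega$,
$$q_\theta(x)=e^{-\beta D_\phi(x,a)}e^{\beta\phi(x)}.\tag{3}$$
For a finite measure $\eta$ on the parameters, write $q_\eta=\int q_\theta\,d\eta$. Soft clustering with the divergence $\beta D_\phi$ maximizes the likelihood of $q_\eta$ over probability measures $\eta=\sum_{j\le k}w_j\delta_{a_j}$ [2]. In text clustering, for example, $\beta$ is the length of a document.

**Approximation by finite mixtures.** Upper bounds for Gaussian mixtures are usually obtained by matching moments, globally or on small pieces [11, 15, 21]. Ma, Wu and Yang [14] proved matching worst-case lower bounds on the line. In our second phase their result says that the exponent has order $k^2/\beta$, with unspecified constants. Jeffreys prior is known to solve a different asymptotic problem, the maximization of mutual information [5].

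### 2.3 Sphere packing bounds

We use the convention $\hat f(\xi)=\int f(y)e^{-2\pi i\xi\cdot y}dy$. Hermite's constant $\gamma_d$ is the largest squared length of a shortest nonzero vector among lattices of covolume one. The values $\gamma_1=1$, $\gamma_8=2$, $\gamma_{24}=4$ are attained by $\Lambda_1=\mathbb Z$, $\Lambda_8=E_8$ and the Leech lattice $\Lambda_{24}$.

**Fact** (Viazovska [19]; Cohn, Kumar, Miller, Radchenko and Viazovska [7]). *For $d=8,24$ there is a radial Schwartz function $g$ with $g(0)=\hat g(0)=1$, with $g(\xi)\le0$ for $|\xi|^2\ge\gamma_d$, and with $\hat g\ge0$. Moreover, $\hat g(y)>0$ unless $|y|^2$ is a positive even integer.*

For $d=24$ the last assertion follows from the formulas in [7, Section 4], which express $\hat g$ as $\sin^2(\pi|y|^2/2)$ times a positive factor.

## 3 Asymptotic Analysis of Soft Quantization

Let $\Omega_0$ be a bounded open set whose closure lies in $\Omega$ and whose boundary has Lebesgue measure zero. Let $\mathcal P$ have a density $P$ that is positive and continuous on $\Omega_0$ and zero elsewhere. A data point is generated by drawing $a$ from $\mathcal P$ and then $x$ from (3). As in [13], the sample size is infinite, so maximizing likelihood means minimizing relative entropy.

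**Definition 1** (Soft quantization error). *Set*
$$L(\eta)=\int q_{\mathcal P}\log\frac{q_{\mathcal P}}{q_\eta}\,d\nu_\beta,\qquad W_{k,\beta}=\inf_\eta L(\eta),$$
*where $\eta$ ranges over probability measures on $\Omega$ supported on at most $k$ points.*

In natural coordinates we write $U=\nabla\phi(\Omega_0)$, and $p$ denotes the density of $\mathcal P$. The Fisher volume of $O\subseteq U$ is $J(O)=\int_O\sqrt{\det I}\,d\theta$, and
$$J:=J(U)=\int_{\Omega_0}\sqrt{\det\nabla^2\phi(a)}\,da.$$

Limits are taken along sequences of pairs $(k,\beta)$, with $\nu$ and $P$ fixed. The three theorems use the following hypothesis.

**(H)** $k/\beta^{d/2}\to\infty$ and $k/\beta^d\to0$. In addition, either $P$ is real analytic on $\Omega_0$, or $P\in C^\infty(\Omega_0)$ and $k=O((\beta\log\beta)^{d/2})$.

The second alternative covers errors that are polynomially small in $\beta$. All proofs are given in the Appendix.

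### 3.1 Asymptotic soft quantization error

**Intuition on the rate.** Place Gaussians of variance $1/\beta$ on a lattice. By Poisson summation, their sum has a ripple of relative size about $e^{-2\pi^2|\xi|^2/\beta}$, where $\xi$ is a shortest nonzero vector of the dual lattice. The loss is roughly the square of this ripple.

On the exponential scale, the largest ripple dominates however little weight $P$ gives it. The centers should therefore be evenly spread in the Fisher metric, and the dual lattice should be a dense sphere packing. To allow arbitrary positions and weights, we use the following notion.

**Definition 2** (Gap measure). *A positive measure $\mu$ on $\mathbb R^d$ is a gap measure if $\sup_y\mu(B(y,1))<\infty$ and $\int f\,d\mu=\int f\,dy$ for every Schwartz function $f$ whose Fourier transform has compact support in the open unit ball.*

Testing with a nonnegative such $f$ bounds $\mu(B(y,1))$ by a constant depending only on $d$. Hence the set $\mathcal G$ of gap measures is compact in the vague topology, for which we fix a metric.

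Let $N(\mu,B)$ be the number of support points of $\mu$ in $B$. A random gap measure is *stationary* if its law is translation invariant. Its *intensity* is $E\,N(\mu,[0,1)^d)$. Define
$$\rho_d=\inf\{\text{intensities of stationary gap measures}\},\qquad\Gamma_d=\rho_d^{-2/d}.$$
Equally weighted configurations with a spectral gap are called stealthy in physics, where their relation to duals of dense lattices is known [17]. The next lemma adapts the linear programming bounds for designs [9] and packings [6].

**Lemma 1.** *Let $f$ be a real even Schwartz function with $f(\xi)\le0$ for $|\xi|\ge1$, $\hat f\ge0$ and $\hat f(0)>0$. Then*
$$\gamma_d\le\Gamma_d\le\big(f(0)/\hat f(0)\big)^{2/d}.$$
*In particular $0<\rho_d<\infty$, and $\Gamma_d=\gamma_d$ for $d=1,8,24$.*

We now fix a target loss $e^{-R^2}$ and count the centers needed to reach it. In all remaining lemmas,
$$R\to\infty,\qquad r:=\frac R{\sqrt\beta}\to0,\qquad h:=\frac{2\pi}{R\sqrt\beta}.\tag{4}$$

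**Lemma 2.** *Suppose that $P$ is analytic on $\Omega_0$, or that $P\in C^\infty(\Omega_0)$ and $R^2=O(\log\beta)$. For every $\epsilon>0$ there is eventually a probability measure $\eta$ supported on at most $(\rho_dJ+\epsilon)h^{-d}$ points with $L(\eta)\le e^{-(1-\epsilon)R^2}$.*

For the converse we magnify $\eta$ around a point $t\in U$. Let $\eta_t$ be the image of the measure $\frac{\sqrt{\det I(t)}}{p(t)h^d}\,\eta$ under the map
$$Y_t(\theta)=I(t)^{1/2}(\theta-t)/h.$$
The key step is that a small loss forces a spectral gap around most points.

**Lemma 3.** *If $\eta$ is finitely supported and $L(\eta)\le e^{-R^2}$, then $\operatorname{dist}(\eta_t,\mathcal G)\to0$ in Lebesgue measure as a function of $t\in U$.*

**Lemma 4.** *Let $\eta$ be as in Lemma 3, let $O\subseteq U$ be open and nonempty, and draw $t$ from the normalized Fisher volume on $O$. Every subsequence has a further subsequence along which $\eta_t$ converges in law to a stationary gap measure. Its intensity is at most $\liminf h^dN(\eta,O)/J(O)$, taken along that subsequence. Consequently*
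$$\liminf h^dN(\eta,O)\ge\rho_dJ(O).\tag{5}$$

Together, Lemmas 2 and 4 give the rate.

**Theorem 1.** *Under (H),*
$$\log\frac1{W_{k,\beta}}\sim\frac{4\pi^2\Gamma_d}{\beta}\Big(\frac kJ\Big)^{2/d}.\tag{6}$$

**Remark: (a)** In contrast to (1), formula (6) depends on $P$ only through its support. **(b)** If $P$ is merely continuous and positive on $\Omega_0$, the inequality "$\le$" in (6) still holds asymptotically, and Lemma 6 in the Appendix gives the reverse inequality up to a constant factor. **(c)** In the plane, Lemma 1 and the numerical bound in [6] give $1.1547<2/\sqrt3\le\Gamma_2<1.1548$.

### 3.2 The Limit Distribution of Centers

Call a sequence $\eta=\sum_jw_j\delta_{a_j}$, with at most $k$ distinct atoms, *exponent-optimal* if $\log L(\eta)\sim\log W_{k,\beta}$. Under (H), this includes every sequence whose loss is within a constant factor of the optimum.

**Theorem 2.** *Under (H), every exponent-optimal sequence satisfies*
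$$\frac1k\sum_j\delta_{a_j}\longrightarrow\frac1J\sqrt{\det\nabla^2\phi(a)}\;\mathbf 1_{\Omega_0}(a)\,da\quad\text{(weakly)}.\tag{7}$$

The limit is Jeffreys prior restricted to $\Omega_0$. With fewer centers, soft clustering behaves like hard clustering.

**Proposition 1.** *If $k\to\infty$ and $k/\beta^{d/2}\to0$, then $W_{k,\beta}\sim\beta V_k$. If in addition $\eta$ has at most $k$ atoms and $L(\eta)\sim W_{k,\beta}$, its centers have the limit density (2).*

**Remark:** The lower end of the range in (H) is therefore a phase transition. The upper end cannot be raised in general either. In the multinomial family there are only $\binom{\beta+d}{d}$ possible data points, so Carathéodory's theorem gives $W_{k,\beta}=0$ once $k\ge\binom{\beta+d}{d}$.

**Example 1: Squared Euclidean and Mahalanobis distances.** These correspond to Gaussian mixtures. Hard centers have density proportional to $P^{d/(d+2)}$. Under (H), soft centers are uniform on $\Omega_0$.

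**Example 2: Kullback–Leibler divergence.** Here $\phi(z)=\sum_i(z_i\log z_i-z_i)$, and the mixtures are Poisson. The soft density is proportional to $\prod_iz_i^{-1/2}$.

**Example 3: Itakura–Saito divergence.** Here $\phi(z)=-\sum_i\log z_i$, and the mixtures are Gamma. The soft density is proportional to $\prod_iz_i^{-1}$.

### 3.3 The Local Arrangement of Centers

The equality case of Lemma 1 yields a soft counterpart of Gersho's conjecture.

**Theorem 3.** *Assume (H), let $d\in\{1,8,24\}$, and let $\eta$ be exponent-optimal. Draw $Z$ from the limit law in (7), and set*
$$y_j=(k/J)^{1/d}\,\nabla^2\phi(Z)^{1/2}(a_j-Z).$$
*The point processes $\sum_j\delta_{y_j}$ are tight in the vague topology. Each of their limits in law is almost surely the counting measure of a congruent copy of $\Lambda_d$. Moreover, for every fixed $M$,*
$$\max_{j:\,|y_j|<M}\left|\frac{k\,w_j\sqrt{\det\nabla^2\phi(Z)}}{J\,P(Z)}-1\right|\to0\quad\text{in probability}.$$

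## 4 Two Explicit Cases

**Case 1 (1-dimensional):** A data point is the frequency of heads in $\beta$ tosses of a coin whose bias is uniform on $(1/4,3/4)$. Then $\phi''(z)=1/(z(1-z))$ and $J=\pi/3$. For $1\ll k\ll\sqrt\beta$, the center density is proportional to $(z(1-z))^{-1/3}$. For $\sqrt\beta\ll k\ll\beta$, it is proportional to $(z(1-z))^{-1/2}$, and
$$\log(1/W_{k,\beta})\sim36\,k^2/\beta.$$

**Case 2 (8-dimensional):** Take Gaussian components with covariance $\beta^{-1}\mathrm{Id}$, and let $P$ be uniform on $(0,1)^8$. For $\beta^4\ll k\ll\beta^8$,
$$\log(1/W_{k,\beta})\sim8\pi^2k^{1/4}/\beta.$$
Near a typical point, the means of an optimal mixture approach a copy of $k^{-1/8}E_8$.

## 5 Conclusion

We obtained the error exponent and the limit distribution of centers for Bregman soft clustering. As $k$ passes $\beta^{d/2}$, the centers change from the hard clustering law to Jeffreys prior, and the variation of $P$ is carried by the weights. In dimensions 1, 8 and 24 we also identified their local arrangement.

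These results concern nearly optimal mixtures for the population loss. We have not treated the iterates of the EM algorithm or the critical scales $k\asymp\beta^{d/2}$ and $k\asymp\beta^d$. The value of $\Gamma_d$ in other dimensions remains open.

# Appendix

The constants $c,C>0$ do not depend on $k$, $\beta$ or $R$. We use two elementary estimates.

First, $D_\phi(x,a)=\phi(x)+\psi(\theta)-x\cdot\theta$ is convex in $\theta$, with a nondegenerate minimum at $\nabla\phi(x)$. Thus, for compact $K\subset\Omega$,
$$D_\phi(x,a)\ge c\min(|x-a|^2,1)\qquad(x\in K,\ a\in\Omega).\tag{8}$$
Second, $\psi$ is holomorphic near each compact subset of $\Theta$. For $\theta$ in such a set, small real $v$ and all $x$, Taylor's formula gives
$$|q_{\theta+iv}(x)|=q_\theta(x)\exp\big(\tfrac\beta2v^TI(\theta)v+O(\beta|v|^4)\big).\tag{9}$$

## Proof of Lemma 1

Choose a lattice $\Lambda$ whose dual has minimal length one and covolume $\gamma_d^{-d/2}$. By Poisson summation, every translate of $\operatorname{covol}(\Lambda)\sum_{y\in\Lambda}\delta_y$ is a gap measure. A uniformly random translate is stationary and has intensity $\gamma_d^{-d/2}$. Hence $\Gamma_d\ge\gamma_d$.

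Now let $\mu$ be a stationary gap measure of finite intensity $\rho$. Its mean measure is Lebesgue measure. Define its autocorrelation $\kappa$ by
$$\int u\,d\kappa=E\int_{[0,1)^d}\int u(y-x)\,\mu(dy)\,\mu(dx).$$
This is a positive tempered measure. It is positive definite because $\int u*\tilde u\,d\kappa=E|\int u\,d\mu|^2$, where $\tilde u(y)=\overline{u(-y)}$. By the Bochner–Schwartz theorem, $\hat\kappa$ is a positive measure. By Definition 2 it equals $\delta_0$ on the open unit ball. Therefore
$$f(0)\ \ge\ \int\hat f\,d\kappa\ \ge\ \hat f(0)\,E\!\!\sum_{x\in[0,1)^d}\!\!\mu(\{x\})^2\ \ge\ \frac{\hat f(0)}\rho .\tag{10}$$
The first step uses $\int\hat f\,d\kappa=\int f\,d\hat\kappa$, and the last is Cauchy–Schwarz. This proves the upper bound.

Admissible functions exist in every dimension: take $f_0*f_0$ with $f_0\ge0$ smooth, even, nonzero and supported in $B(0,1/2)$. For $d=8,24$, the choice $f(\xi)=g(\sqrt{\gamma_d}\,\xi)$ gives $\Gamma_d\le\gamma_d$.

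For $d=1$, take $f(\xi)=(1-|\xi|)_+$, so that $\hat f(y)=(\sin\pi y/\pi y)^2$. Apply Definition 2 to translates of $\hat f((1-\epsilon)y)u(\epsilon y)$, where $u$ is a test function from that definition with $u(0)=1$. Dominated convergence as $\epsilon\to0$ gives $\int\hat f\,d\kappa=1$. Thus (10) holds here too, and $\Gamma_1=1$. $\square$

## Two approximation lemmas

The first lemma extends the contour-shifting estimate for the trapezoidal rule [18] to gap measures. The operator $\partial_s+i\partial_\omega$ in its statement annihilates $F(y-is\omega)$ when $F$ is holomorphic.

**Lemma 5.** *For $\epsilon\in(0,1)$ there are a finite set $\mathcal E$ of unit vectors and a constant $C$ with the following property. Let $\mu\in\mathcal G$ and $b\ge1$. For each $\omega\in\mathcal E$, let $u^\omega_s(y)$ be smooth and compactly supported on $[0,b]\times\mathbb R^d$, with $u_0^\omega=u$. Then*
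$$\Big|\int u\,d\mu-\int u\,dy\Big|\le C\sum_{\omega\in\mathcal E}\Big(e^{-2\pi(1-\epsilon)b}\|u^\omega_b\|_1+\int_0^b\big\|(1-\Delta)^d(\partial_s+i\partial_\omega)u^\omega_s\big\|_1ds\Big).$$

*Proof.* A radial cutoff and a partition of unity on the sphere give a decomposition $1=\Psi_0+\sum_\omega\Psi_\omega$ into smooth functions with bounded derivatives. We arrange that $\Psi_0$ has compact support in the open unit ball, that $\Psi_0(0)=1$, and that
$$\xi\cdot\omega\ge\max(1-\epsilon/2,\ |\xi|/2)\quad\text{on }\operatorname{supp}\Psi_\omega.$$
The function with Fourier transform $\Psi_0\hat u$ has $\mu$-integral $\int u\,dy$. It remains to bound the other pieces.

Fix $\omega$ and put $v_s=(\partial_s+i\partial_\omega)u_s^\omega$. Differentiating $e^{-2\pi s\xi\cdot\omega}\hat u^\omega_s$ in $s$ gives
$$\Psi_\omega\hat u=\Psi_\omega e^{-2\pi b\xi\cdot\omega}\,\hat u^\omega_b-\int_0^b\frac{\Psi_\omega e^{-2\pi s\xi\cdot\omega}}{(1+4\pi^2|\xi|^2)^d}\;\widehat{(1-\Delta)^dv_s}\,ds.$$
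Suppose that a multiplier $\hat K$ and its derivatives up to order $d+1$ have $L^1$ norms at most $M$. Then $|K(y)|\le CM(1+|y|)^{-d-1}$, and so $|\int K*v\,d\mu|\le CM\|v\|_1$.

For the first multiplier above we can take $M=Cb^{d+1}e^{-2\pi(1-\epsilon/2)b}\le Ce^{-2\pi(1-\epsilon)b}$. For those under the integral we can take $M=C$, since $(1+s)^{d+1}e^{-\pi s}$ is bounded. $\square$

The second lemma is local moment matching, as in [14, 15].

**Lemma 6.** *Let $K_0\subseteq\overline U$ be a fixed compact set, and let $\sigma$ be a positive measure on $K_0$ of mass at most one. There is a positive measure $\sigma'$ supported on at most $C(|K_0|+o(1))h^{-d}$ points with $\|q_\sigma-q_{\sigma'}\|_{L^1(\nu_\beta)}\le e^{-R^2}$. The constant $C$ does not depend on $K_0$.*

*Proof.* Partition $K_0$ by grid cubes of diameter $r$. There are at most $C(|K_0|+o(1))r^{-d}$ pieces. On each piece, Carathéodory's theorem gives a positive measure with at most $(n+1)^d$ atoms and the same moments as $\sigma$ up to degree $n$.

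Fix a point $t$ of a piece. By (9), the map $\theta\mapsto q_\theta\in L^1(\nu_\beta)$ is holomorphic and bounded by $e^{CR^2}$ on the complex ball of radius $2r$ about $t$. Its Taylor polynomial of degree $n$ therefore has error at most $2^{-n}e^{CR^2}$ on the piece. Take $n$ to be a sufficiently large multiple of $R^2$, and note that $R^2/r=2\pi/h$. $\square$

## Proof of Lemma 2

Write $H(f,g)=\int(\sqrt f-\sqrt g)^2d\nu_\beta$. This quantity is subadditive in the pair $(f,g)$. Since $(\sqrt f-\sqrt g)^2\le\min(|f-g|^2/f,\ |f-g|)$,
$$|f-g|\le\delta f+e_0\quad\Longrightarrow\quad H(f,g)\le4\delta^2\!\int\! f\,d\nu_\beta+2\!\int\! e_0\,d\nu_\beta\tag{11}$$
for any function $e_0\ge0$. Fix a small $\epsilon>0$.

*Step 1: Decomposition.* Choose finitely many cubes $S$ with disjoint interiors, together with concentric open cubes $S^-\Subset S\Subset S^+\Subset U$. Let $I_S$ be the value of $I$ at the center of $S$. Since $|\partial U|=0$, we can arrange that:

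- $I\le(1+\epsilon)I_S$ on $S^+$;
- $\sum_S\sqrt{\det I_S}\,|S^+|\le J+\epsilon$;
- $K_0=\overline U\setminus\bigcup_SS^-$ has measure at most $\epsilon$.

Choose $c_0>0$ with $I\ge c_0\mathrm{Id}$ on $\overline U$. Let $\chi_S$ be the convolution of $\mathbf 1_S$ with the Gaussian density of covariance $(\epsilon c_0\beta)^{-1}\mathrm{Id}$. These functions are entire, $\sum_S\chi_S\le1$ on $\mathbb R^d$, and
$$|\chi_S(\theta+iv)|\le\chi_S(\theta)\,e^{\epsilon\beta v^TI_Sv/2}.\tag{12}$$
Fix $\zeta_S\in C_c^\infty(S^+)$ with values in $[0,1]$ and equal to one near $\overline S$. Put $\mathcal P_S=\zeta_S\chi_S\mathcal P$.

The remainder $\mathcal P-\sum_S\mathcal P_S$ is positive and has mass $O(e^{-c\beta})$ outside $K_0$. We discard that mass and apply Lemma 6 to the rest. This uses at most $C\epsilon h^{-d}$ atoms, with $C$ independent of $\epsilon$.

*Step 2: One cube, analytic case.* Put $\theta(y)=hI_S^{-1/2}y$. By the definition of $\rho_d$, some $\mu\in\mathcal G$ has at most
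$$(\rho_d+\epsilon)h^{-d}\sqrt{\det I_S}\,|S^+|$$
support points $y$ with $\theta(y)\in S^+$. Let $\mu_S$ be the image of $h^d(\det I_S)^{-1/2}\mu$ under $\theta(\cdot)$, and set $\eta_S=\zeta_S\chi_S\,p\,\mu_S$.

For fixed $x$, let $F_x(\theta)=\chi_S(\theta)p(\theta)q_\theta(x)$. Apply Lemma 5 with $b=R^2/(2\pi)$ to
$$u_s^\omega(y)=h^d(\det I_S)^{-1/2}\,\zeta_S(\theta(y))\,F_x\big(\theta(y-is\omega)\big).$$
The left side of that lemma is $|q_{\eta_S}(x)-q_{\mathcal P_S}(x)|$.

The imaginary part $v$ of the argument of $F_x$ satisfies $\beta v^TI_Sv\le R^2$. In particular $|v|=O(r)\to0$, so eventually $|p(\theta+iv)|\le2p(\theta)$ on $S^+$. With (9) and (12) this gives
$$|F_x(\theta+iv)|\le2F_x(\theta)\,e^{(1+3\epsilon)R^2/2}.$$
The first terms in Lemma 5 therefore contribute at most $\delta\,q_{\mathcal P_S}(x)$, where $\delta=Ce^{-(1-5\epsilon)R^2/2}$.

Call the contribution of the integral terms $e_0(x)$. The function $(\partial_s+i\partial_\omega)u_s^\omega$ vanishes unless $\theta(y)\in\operatorname{supp}\nabla\zeta_S$. On a fixed real neighborhood of that set, $\chi_S=O(e^{-c\beta})$. Bound the $y$-derivatives by Cauchy's integral formula on polydiscs of radius one, and then integrate in $x$ using (9) and (12). Since $R^2=o(\beta)$, we obtain
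$$\int e_0\,d\nu_\beta\le Ce^{CR^2-c\beta}\le e^{-R^2}.$$
By (11), $H(q_{\mathcal P_S},q_{\eta_S})\le Ce^{-(1-5\epsilon)R^2}$.

*Step 3: One cube, smooth case.* Replace $p(\theta(y-is\omega))$ in Step 2 by
$$p_m=\sum_{j\le m}\frac{(-is\partial_\omega)^j}{j!}\,p(\theta(y)).$$
Again $|p_m|\le2p$ eventually. The sum $(\partial_s+i\partial_\omega)p_m$ telescopes to a single term, which is $O(r^m)$ together with its $y$-derivatives. This adds $C_me^{CR^2}r^m$ to $\int e_0\,d\nu_\beta$, with $C$ independent of $m$. If $R^2=O(\log\beta)$, a sufficiently large fixed $m$ makes this smaller than $e^{-R^2}$. The conclusion of Step 2 is unchanged.

*Step 4: Relative entropy.* Summing the pieces gives a positive measure $\eta'$ with at most $(\rho_dJ+O(\epsilon))h^{-d}$ atoms and $H(q_{\mathcal P},q_{\eta'})\le Ce^{-(1-5\epsilon)R^2}$. We convert this bound as in [20].

Let $\eta_0$ be the image of $\mathcal P$ under a map $\theta\mapsto\theta'$ that takes $O(\beta^{d/2})=o(h^{-d})$ values and satisfies $|\theta-\theta'|\le\beta^{-1/2}$. By Cauchy–Schwarz,
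$$\int\frac{q_{\mathcal P}^2}{q_{\eta_0}}\,d\nu_\beta\le\int e^{\beta[\psi(2\theta-\theta')-2\psi(\theta)+\psi(\theta')]}\,d\mathcal P\le C.$$
Put $\eta''=\eta'+e^{-R^2}\eta_0$, and let $\eta$ be its normalization. Set $\Phi(s)=s\log s-s+1$ and $T=e^{2R^2}$. Treating $s\le T$ and $s>T$ separately gives
$$\Phi(s)\le C\log T\,\big[(\sqrt s-1)^2+s^2/T\big].$$
Applying $\log m\le m-1$ to the mass $m$ of $\eta''$, we conclude that
$$L(\eta)\le\int q_{\eta''}\,\Phi\Big(\frac{q_{\mathcal P}}{q_{\eta''}}\Big)d\nu_\beta\le CR^2\big(H(q_{\mathcal P},q_{\eta'})+e^{-R^2}\big)\le e^{-(1-6\epsilon)R^2}$$
eventually. Since $\epsilon$ was arbitrary, the lemma follows. $\square$

## Proof of Lemma 3

The data may be discrete, so we first show that they fill space finely enough. Let $\lambda_\beta=\beta^{-d/2}e^{\beta\phi}\nu_\beta$ on $\Omega$. The following is a standard local limit estimate.

**Lemma 7.** *If $\ell\sqrt\beta\to0$ and $\ell\beta\to\infty$, then eventually $\lambda_\beta(B(x,\ell))\ge c\ell^d$, uniformly for $x$ in a compact subset of $\Omega$.*

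*Proof.* Choose a Schwartz function $f\le\mathbf 1_{B(0,1)}$ with $\int f>0$ and $\hat f$ compactly supported. One example is $c(1-|y|^2)f_0(My)^2$, where $f_0\ne0$ is real, $\hat f_0\in C_c^\infty$, and $M$ is large.

Let $X$ have density $q_\theta$ with $\theta=\nabla\phi(x)$. By (3), $\lambda_\beta(B(x,\ell))\ge\beta^{-d/2}Ef((X-x)/\ell)$. By Fourier inversion, the right side equals
$$\ell^d\int\hat f(\ell\sqrt\beta\,\xi)\,\varphi(2\pi\xi/\sqrt\beta)^\beta\,d\xi .$$
Here $\varphi(v)=\exp(-\frac12v^TI(\theta)v+O(|v|^3))$ is the characteristic function of one centered observation.

On the support of the integrand, the argument of $\varphi$ is $O(1/(\ell\beta))\to0$. The integrand is thus bounded by $Ce^{-c|\xi|^2}$. By dominated convergence the integral is $\hat f(0)\int e^{-2\pi^2\xi^TI(\theta)\xi}d\xi+o(1)$, uniformly in $x$. $\square$

For $\sigma=\mathcal P$ and $\sigma=\eta$, define $A_\sigma(x)=\beta^{d/2}\int e^{-\beta D_\phi(x,a)}d\sigma(a)$. Pinsker's inequality and (3) give
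$$\int_\Omega|A_{\mathcal P}-A_\eta|\,d\lambda_\beta\le\sqrt2\,e^{-R^2/2}.$$
Call $t\in U$ *good* if $x_0=\nabla\psi(t)$ satisfies
$$\int_{\Omega\cap B(x_0,Rr)}|A_{\mathcal P}-A_\eta|\,d\lambda_\beta\le R^{d+1}r^de^{-R^2/2}.\tag{13}$$
By Fubini's theorem and Markov's inequality, the other points have measure $O(1/R)$.

It therefore suffices to take any sequence of good points $t$ in a compact subset of $U$, and to show that $\eta_t$ is relatively compact with all limit points in $\mathcal G$. We use the coordinate $z$ defined by $x=x_0+rI(t)^{1/2}z$. All $o(R^2)$ terms below are uniform for $z$ in bounded sets.

*Step 1: Smallness on a net.* Let $\ell=h\max(\sqrt r,1/R)$. Then Lemma 7 applies, $r/\ell\le R^3$, and $\ell/r=o(R^{-2})$. By (13), every ball of radius $\ell$ within distance $O(r)$ of $x_0$ contains a point at which
$$|A_{\mathcal P}-A_\eta|\le e^{-R^2/2+o(R^2)}.$$
In the coordinate $z$ these points form a net of mesh $o(R^{-2})$. By (8), $A_{\mathcal P}\le C$ near $x_0$. Hence $A_\eta\le C$ on the net.

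Define the entire functions
$$\tilde A_\sigma(z)=\beta^{d/2}\int e^{2\pi Y_t(\theta)\cdot z}\,e^{-\beta D_\phi(x_0,a)}\,d\sigma,\qquad G(z)=e^{-R^2z\cdot z/2}\big(\tilde A_{\mathcal P}-\tilde A_\eta\big)(z).$$
We have $\beta hr=2\pi$ and
$$D_\phi(x,a)=D_\phi(x_0,a)+D_\phi(x,x_0)-(\theta-t)\cdot(x-x_0).$$
Thus, for real $z$,
$$\tilde A_\sigma(z)=A_\sigma(x)\,e^{\beta D_\phi(x,x_0)}=A_\sigma(x)\,e^{R^2|z|^2/2+o(R^2)}.$$
In particular, $|G|\le e^{-R^2/2+o(R^2)}$ on the net.

The functions $\tilde A_\sigma$ are convex on $\mathbb R^d$, and every real point is in the convex hull of net points at distance $o(1)$ from it. Hence $\tilde A_\sigma(z)\le e^{R^2|z|^2/2+o(R^2)}$ for real $z$. Since $\sigma$ is positive, $|\tilde A_\sigma(z)|\le\tilde A_\sigma(\operatorname{Re}z)$. Consequently
$$|G(z)|\le e^{R^2|\operatorname{Im}z|^2/2+o(R^2)}\qquad(z\in\mathbb C^d).\tag{14}$$

*Step 2: Smallness at all real points.* Fix a real $z_0$, and let $T$ be the Taylor polynomial of $G$ at $z_0$ of degree $n=\lceil6R^2\rceil$. By (14), $|G|\le e^{3R^2}$ on the complex ball $|z-z_0|\le2$. Hence
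$$|G-T|\le2^{-n}e^{3R^2}\le e^{-R^2}\quad\text{for }|z-z_0|\le1.$$
Let $M$ be the maximum modulus of the polynomial $T_1=T\cdot(1-|z-z_0|^2)^n$ on the real ball $|z-z_0|\le1$.

If the maximum is attained where $|z-z_0|\ge1/2$, then $M\le(3/4)^ne^{o(R^2)}\le e^{-R^2}$. Otherwise we use Bernstein's inequality on line segments, which gives $|\nabla T_1|\le12nM$ for $|z-z_0|\le3/4$. A net point lies within $o(1/n)$ of the maximizer, and $|T_1|\ge M/2$ there. So $M\le e^{-R^2/2+o(R^2)}$ in both cases. Since $G(z_0)=T_1(z_0)$,
$$|G(z_0)|\le e^{-R^2/2+o(R^2)}\qquad(z_0\in\mathbb R^d).\tag{15}$$

*Step 3: Smallness at imaginary points.* For a real unit vector $\omega$, consider the subharmonic function
$$\tau\mapsto R^{-2}\log|G(\tau\omega)|-\operatorname{Im}\tau+\tfrac12$$
on the rectangle $|\operatorname{Re}\tau|\le M$, $0\le\operatorname{Im}\tau\le1$, where $M$ is now a large constant. By (14) and (15), it is at most $o(1)$ on the horizontal sides and at most $\frac12+o(1)$ on the vertical sides.

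Seen from the imaginary axis, the vertical sides have harmonic measure tending to zero as $M\to\infty$. So the function is at most $o(1)$ on the segment $[0,i]$, uniformly in $\omega$. By the definition of $G$, this says
$$\big|(\tilde A_{\mathcal P}-\tilde A_\eta)(i\xi)\big|\le e^{-R^2(1-|\xi|)^2/2+o(R^2)}\qquad(|\xi|\le1).\tag{16}$$

*Step 4: The limit.* Define $\mathcal P_t$ in the same way as $\eta_t$. Multiply both measures by $e^{-\beta D_\phi(x_0,a)}$, and call the results $\mathcal P_t'$ and $\eta_t'$. As a function of $Y_t$, this factor tends to one locally uniformly, because $\beta h^2\to0$.

The Fourier transforms of $\mathcal P_t'$ and $\eta_t'$ are $\tilde A_{\mathcal P}(-i\xi)$ and $\tilde A_\eta(-i\xi)$, multiplied by a common factor of size $O(R^d)$. Thus (16) shows that, for every test function $f$ in Definition 2,
$$\sup_y\Big|\int f(\cdot-y)\,d(\eta_t'-\mathcal P_t')\Big|\to0.$$

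The part of $\mathcal P_t'$ coming from a small fixed neighborhood of $t$ has a bounded density, which tends to one locally uniformly. By (8), the rest has mass $O(h^{-d}e^{-c\beta})\to0$. Hence $\int f\,d\eta_t'\to\int f\,dy$.

Taking $f\ge\mathbf 1_{B(0,1)}$ also shows that $\sup_y\eta_t'(B(y,1))\le C$. Therefore $\eta_t'$ is relatively compact, and integrals of Schwartz functions pass to its vague limits. These limits lie in $\mathcal G$, and $\eta_t$ has the same limits. $\square$

## Proof of Lemma 4

We average over the center of magnification, as in [16]. By Lemma 3 and the compactness of $\mathcal G$, subsequential limits in law exist and lie in $\mathcal G$. Let $\mu$ be one of them.

Fix $v\in\mathbb R^d$ and put $t'=t+hI(t)^{-1/2}v$. The laws of $t$ and $t'$ differ by $o(1)$ in total variation. Locally uniformly in $t\in O$, we have $Y_{t'}=(\mathrm{Id}+o(1))(Y_t-v)$, and the normalizing factors of $\eta_t$ and $\eta_{t'}$ have ratio $1+o(1)$. It follows that $\mu$ is stationary.

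Let $B$ be an open ball about the origin, and let $K\subset O$ be compact. Eventually, if $t\in K$ and $Y_t(\theta)\in B$, then $\theta\in O$. For each $\theta$, the set of such $t$ has Fisher volume at most $(1+o(1))|B|h^d$. Summing over the atoms of $\eta$ gives
$$E\big[N(\eta_t,B)\mathbf 1_{t\in K}\big]\le(1+o(1))\,|B|\,\frac{h^dN(\eta,O)}{J(O)}.\tag{17}$$
This remains true if $K$ increases to $O$ sufficiently slowly. Since $N(\cdot,B)$ is lower semicontinuous, Fatou's lemma gives the bound on the intensity of $\mu$.

To obtain (5), start from a subsequence that realizes the lower limit and use the definition of $\rho_d$. $\square$

## Proof of Theorems 1 and 2

Let $R_*^2$ be the right side of (6). Under (H), the choice $R=sR_*$ satisfies (4) for each fixed $s>0$, and
$$\rho_dJh^{-d}=s^dk.$$
In the smooth case of (H), we also have $R^2=O(\log\beta)$.

If $s<1$, Lemma 2 with small $\epsilon$ uses at most $k$ atoms. It gives $W_{k,\beta}\le e^{-(1-\epsilon)s^2R_*^2}$ eventually. If $s>1$, then (5) with $O=U$ rules out $W_{k,\beta}<e^{-s^2R_*^2}$ along any subsequence. This proves Theorem 1.

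For an exponent-optimal sequence, take $R^2=\log(1/L(\eta))\sim R_*^2$. Then $h^dk\to\rho_dJ$. By (5),
$$\liminf N(\eta,O)/k\ge J(O\cap U)/J$$
for every open set $O$. In particular, the total mass of $k^{-1}\sum_j\delta_{a_j}$ tends to one. The portmanteau theorem now gives Theorem 2. $\square$

## Proof of Theorem 3

Take $R$ as in the proof of Theorem 2, and apply Lemma 4 with $O=U$ and $t=\nabla\phi(Z)$. Any limit $\mu$ has intensity exactly $\rho_d=\gamma_d^{-d/2}$. So equality holds throughout (10) for the functions used in the proof of Lemma 1.

Equality in Cauchy–Schwarz shows that almost surely every atom has mass $1/\rho_d$. Equality in the middle step shows that $\hat f$ vanishes at all nonzero differences of atoms. The stationary point process $X=\gamma_d^{-1/2}\operatorname{supp}\mu$ has intensity one. Its distances are therefore integers if $d=1$, and its squared distances are even integers if $d=8,24$.

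Let $\Lambda$ be the group generated by the differences of points of $X$. By polarization, all inner products in $\Lambda$ are integers, and for $d=8,24$ all squared norms are even. In particular $\Lambda$ is discrete. It has full rank, because the support of a gap measure meets every sufficiently large ball. Its Gram determinant is a positive integer, so its covolume is at least one.

The coset $X+\Lambda$ is thus a stationary point process of intensity at most one that contains $X$. It follows that almost surely $X=X+\Lambda$ and $\Lambda$ is unimodular.

For $d=1$ this gives $\mathbb Z$. For $d=8$ it gives $E_8$, the only even unimodular lattice in that dimension. For $d=24$, the gap condition and Poisson summation show that $\Lambda^*=\Lambda$ has no nonzero vector of length less than 2. The only such even unimodular lattice is the Leech lattice. Both uniqueness statements are in [8].

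It remains to exclude atoms that merge or lose all their mass in the limit. By Skorokhod's theorem, we may assume that $\eta_t\to\mu$ almost surely. For an open ball $B$ about the origin, $\liminf N(\eta_t,B)\ge N(\mu,B)$. On the other hand, the right side of (17) is at most $E\,N(\mu,B)+o(1)$. Hence $N(\eta_t,B)=N(\mu,B)$ with probability tending to one.

Each atom of $\mu$ in $B$ is therefore approached by exactly one atom of $\eta_t$, whose mass tends to $1/\rho_d$, and there are no other atoms in $B$. Finally, $h^dk\to\rho_dJ$ gives $y_j=\rho_d^{1/d}Y_t(\nabla\phi(a_j))+o(1)$ on bounded sets. Together with $p/\sqrt{\det I}=P/\sqrt{\det\nabla^2\phi}$, this yields both assertions. $\square$

## Proof of Proposition 1

The relative entropy between the components with means $a$ and $a'$ is $\beta D_\phi(a,a')$. Send each $a$ to its nearest hard center. Convexity of relative entropy then gives $W_{k,\beta}\le\beta V_k$.

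Conversely, let $\eta$ have support $\alpha$ with $|\alpha|\le k$. Fix a compact convex neighborhood $K\subset\Omega$ of $\overline{\Omega_0}$, and constants $\epsilon\in(0,1)$ and $M>0$. Put
$$\Delta(x)=\min\big(D_\phi(x,\alpha),\,Mk^{-2/d}\big),\qquad u=(1-\epsilon)\beta\,\Delta\,\mathbf 1_K.$$
The variational formula for relative entropy gives
$$L(\eta)\ge\int u\,q_{\mathcal P}\,d\nu_\beta-\log\int e^uq_\eta\,d\nu_\beta.$$

Each cube of side $\beta^{-1/2}$ meeting $K$ has $e^{\beta\phi}\nu_\beta$-mass at most $C$, as one sees by integrating (3) with $a$ in the cube. Summing over such cubes and using (8), we get
$$\int e^uq_\eta\,d\nu_\beta\le1+\max_{a\in\alpha}\int_Ke^{-\epsilon\beta D_\phi(x,a)}e^{\beta\phi(x)}d\nu_\beta\le C_\epsilon.$$

The function $\Delta$ is $O(k^{-1/d})$-Lipschitz on $K$. A data point differs from its mean $a$ by $O(\beta^{-1/2})=o(k^{-1/d})$ in $L^2$, and it leaves $K$ with probability $O(1/\beta)$. Therefore
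$$L(\eta)/\beta\ge(1-\epsilon)\int\Delta\,d\mathcal P-o(k^{-2/d}).$$

Add a grid of $O(M^{-d/2}k)$ points to $\alpha$, obtaining a set $\alpha'$ with $D_\phi(\cdot,\alpha')\le\Delta$ on $\Omega_0$. Let $\epsilon\to0$ and $M\to\infty$ sufficiently slowly. Then $\alpha'$ has only $o(k)$ additional points, and
$$L(\eta)/\beta\ge(1-o(1))\int D_\phi(a,\alpha')\,d\mathcal P-o(k^{-2/d}).$$
By (1), this proves $W_{k,\beta}\sim\beta V_k$.

If $L(\eta)\sim W_{k,\beta}$, the same inequality shows that $|\alpha'|\sim k$ and that $\alpha'$ is asymptotically optimal for hard clustering. So $\alpha'$, and hence $\alpha$, has the limit density (2). $\square$
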